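# A Spliced Self-Play Posterior Sampling Algorithm for Zero-Sum Markov Games with Rich Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. (2022) proved a $\sqrt T$-regret bound for self-play posterior sampling in zero-sum Markov games (MGs), assuming Bellman completeness and a small multi-agent decoupling coefficient. We prove a bound of the same form, without completeness, for a smaller quantity that we call the *crossed* decoupling coefficient. It is small for every game of low V-type Bellman rank, including block MGs and low-rank MGs with unknown features, where the on-policy coefficient can be linear in $T$. For rank $d$, horizon $H$ and value range $\beta$, the regret is $\tilde O(\beta H\sqrt{d|\mathcal A||\mathcal B|(\ln|\mathcal F|+H)T})$. To our knowledge, this is the first $\sqrt T$-regret bound for these games under realizability alone. A lower bound shows that the factor $\sqrt{|\mathcal A||\mathcal B|T}$ is unavoidable, although tabular games can be learned at a cost proportional to $|\mathcal A|+|\mathcal B|$.

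## 1 Introduction

In self-play, a learner controls both players of an unknown zero-sum MG. Its regret is the total exploitability of the policies executed by the max-player. Xiong et al. (2022) studied this problem with a general class $\mathcal F$ of action-value functions. Under realizability and completeness, their posterior sampling algorithm has expected regret $O(\beta\sqrt{dc\cdot\kappa_0T}+dc)$. Here $dc$ is the multi-agent decoupling coefficient and $\kappa_0$ plays the role of $\ln|\mathcal F|$.

The coefficient $dc$ measures Bellman residuals at the states and the actions of earlier policies. With rich observations, the natural structure is different. The state distributions span a low-dimensional space, but a residual must be evaluated at the actions of the function under test. This is V-type Bellman rank (Jiang et al., 2017). The standard way to obtain those actions is to play uniformly at random for one step. Each such episode can cost constant regret, so this approach leads to $T^{2/3}$ regret.

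One could instead switch, in the middle of an episode, from one good policy to another. In a game, however, rollouts do not reveal whether the spliced policy is exploitable. Its best response has to be learned, which calls for policies with still more switches. We show that this recursion closes at logarithmic depth. Our contributions are as follows.

- We define the crossed decoupling coefficient. It is at most the on-policy coefficient, and it is also bounded in terms of V-type Bellman rank.
- We give a posterior sampling algorithm with $\sqrt T$ regret in terms of this coefficient. It needs neither completeness nor the value of the coefficient. The guarantee holds with high probability and bounds each episode separately.
- We prove that the resulting dependence on the joint action space is optimal up to logarithmic factors, even under completeness.

Like its predecessors, the algorithm is not computationally efficient. Relative to Xiong et al. (2022), the bound has extra logarithmic factors and a term $H$ added to $\ln|\mathcal F|$. The latter matters only if some $\mathcal F_h$ is a singleton.

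### 1.1 Related Works

Jin et al. (2021) and Huang et al. (2021) introduced self-play with an exploiter under general function approximation. The $\sqrt T$ bound of Jin et al. assumes completeness and low Q-type Bellman eluder dimension, and their V-type variant uses uniformly random actions. Ni et al. (2023) give sample complexity bounds for low-rank MGs through representation learning. Under completeness, the coverability argument of Xie et al. (2023) is another route to low-rank models. For linear MGs with known features, Li et al. (2026) obtain the optimal leading term $d\sqrt{H^3T}$. This is sharper by $\sqrt H$ than the linear case of our bound and of that of Xiong et al.

The closest work in technique is Dong et al. (2020), who obtain $\sqrt T$ regret for single-agent problems of low V-type rank, assuming only that $Q^*$ is realizable. The idea of exploring with concatenated policies is theirs. They check such policies by rollouts, which is the step that fails in games. For single-agent off-policy bilinear classes without completeness, Liu et al. (2025) obtain $T^{7/9}$ regret. Liu et al. (2024) prove per-episode guarantees by elimination for bandits and tabular problems.

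We also borrow several tools from online learning:

- low-variance policy mixtures (Dudík et al., 2011);
- exponential weighting of variances (Beygelzimer et al., 2011);
- implicit exploration (Neu, 2015);
- regularization by a sum of marginal entropies (Koolen et al., 2010).

## 2 Problem Formulation

We consider an episodic game $MG(H,\mathcal X,\mathcal A,\mathcal B,\mathbb P,r)$ with a fixed initial state $x^1$ and finite action sets. Put $U=|\mathcal A||\mathcal B|$. Rewards lie in $[0,1]$ and may be random, with mean $r^h(x,a,b)$. The learner observes both actions and the reward. We fix $T\ge2$ and $\delta\in(0,1)$, and write $\ell=\ln(20HT/\delta)$.

**Policies and Value Functions.** For Markov policies $\mu,\nu$, let $V_h^{\mu,\nu}$ and $Q_h^{\mu,\nu}$ be the expected rewards from step $h$ onward.

**Best Response and Nash Equilibrium.** Let $V_h^{\mu,\dagger}=\inf_\nu V_h^{\mu,\nu}$ and $V_h^*=\sup_\mu V_h^{\mu,\dagger}$. The corresponding action values are $Q_h^{\mu,\dagger}$ and $Q_h^*$. We abbreviate $V^*=V_1^*(x^1)$.

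**Performance Metrics.** Let $\mu_t$ be the max-player's policy in episode $t$, after all random choices of the algorithm. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V^*-V_1^{\mu_t,\dagger}(x^1)\big].$$

### 2.1 Function Approximation

The learner has a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, and we set $\mathcal F_{H+1}=\{0\}$. We take $\mathcal F$ to be finite and treat infinite classes in Section 4.4.

For $f,g\in\mathcal F$, let $\mu_{f,h}(x)$ be a maximin strategy of the matrix $f^h(x,\cdot,\cdot)$. Let $\nu_{f,g,h}(x)$ attain the minimum in
$$V^{\mu_f}_{g,h}(x)=\min_{\nu\in\Delta_{\mathcal B}}\mu_{f,h}(x)^\top g^h(x,\cdot,\cdot)\,\nu .$$
Ties are broken by a fixed rule that depends only on these matrices. The Bellman operator and residual are
$$\mathcal T_h^{\mu_f}g=r^h+\mathbb P_hV^{\mu_f}_{g,h+1},\qquad \mathcal E_h^{\mu_f}(g)=g^h-\mathcal T_h^{\mu_f}g .$$
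We write $J(f)=V_1^{\mu_f,\dagger}(x^1)$ and $v(f,g)=V^{\mu_f}_{g,1}(x^1)$.

The following assumptions are those of Xiong et al. (2022), relaxed by a tolerance $\zeta=\beta/(8HT)$.

**Assumption 1 (Realizability).** There is $f^\circ\in\mathcal F$ with $\|f^{\circ,h}-Q^*_h\|_\infty\le\zeta$ for all $h$. For each $f\in\mathcal F$ there is $g_f\in\mathcal F$ with $\|g_f^h-Q_h^{\mu_f,\dagger}\|_\infty\le\zeta$ for all $h$.

**Assumption 2 (Completeness, optional).** For all $f,g\in\mathcal F$ and all $h$, the function $\mathcal T_h^{\mu_f}g$ is within $\zeta$ of $\mathcal F_h$ in the supremum norm.

**Assumption 3 (Boundedness).** All functions in $\mathcal F$ take values in $[0,\beta-1]$, where $\beta>1$.

## 3 Algorithm

### 3.1 Overview

A *hypothesis* is a pair $(f,g)$, read as the claim that $g=Q^{\mu_f,\dagger}$. It is *sound* if $\|\mathcal E_h^{\mu_f}(g)\|_\infty\le2\zeta$ for all $h$. The operator $\mathcal T^{\mu_f}$ is nonexpansive and fixes $Q^{\mu_f,\dagger}$. Hence $(f,g_f)$ is sound, and $|v(f,g_f)-J(f)|\le\zeta$.

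A *duel* $z=(f,g_+,g_-)$ consists of two hypotheses about the same policy. Its *width* is $v(f,g_+)-v(f,g_-)$. Its policy pair and signed residuals are
$$\pi_z=(\mu_f,\nu_{f,g_-}),\qquad \mathcal E_h^\sigma(z)=\sigma\,\mathcal E_h^{\mu_f}(g_\sigma),\quad\sigma\in\{+,-\}.$$
Its *piece* at step $h$ consists of the components of $f,g_+,g_-$ at steps $h$ and $h+1$.

The *splice* of $f$ and $c$ at step $h$ is
$$f\circ_hc=(f^1,\dots,f^{h-1},c^h,\dots,c^H)\in\mathcal F.$$
For $\mathcal C\subseteq\mathcal F$, define
$$\mathcal C^{[1]}=\mathcal C,\qquad \mathcal C^{[m+1]}=\{f\circ_hc:\ f\in\mathcal C^{[m]},\ c\in\mathcal C,\ h\in[H]\}.$$
If $f\in\mathcal C^{[m]}$, then each $f^h$ equals $c^h$ for some $c\in\mathcal C$. Splicing at $h=H$ shows that $\mathcal C^{[m]}\subseteq\mathcal C^{[m+1]}$.

**Algorithm 1: Spliced Posterior Sampling with Booster**

1. Set $\mathcal C_1=\mathcal F$, $\bar k=\lceil\frac12\log_2T\rceil$, $\epsilon_k=\beta2^{-k}$ and $m_k=\bar k-k+2$.
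2. For each phase $k=1,\dots,\bar k$:
   - let $Z_k$ be the set of duels $(f,g_+,g_-)$ with $f\in\mathcal C_k^{[m_k]}$ and width greater than $\epsilon_k$;
   - run Booster$(Z_k,\mathcal C_k)$, which refutes some hypotheses;
   - compute $\mathcal C_{k+1}$ by (3.1).
3. Play $\mu_c$, for any $c\in\mathcal C_{\bar k+1}$, in all remaining episodes.

The algorithm stops after $T$ episodes. If a set from which it must choose is empty, it plays arbitrarily from then on.

### 3.2 The Main Agent

The main agent keeps a candidate if switching to it never hurts by more than the current accuracy. For $f\in\mathcal C_k^{[m_k]}$, let $\hat J(f)$ be the largest $v(f,g)$ over hypotheses $(f,g)$ not refuted in phase $k$. Then
$$\mathcal C_{k+1}=\big\{c\in\mathcal C_k:\ \hat J(f\circ_hc)\ge\hat J(f)-2\epsilon_k\ \text{ for all } f\in\mathcal C_k^{[m_k-1]},\ h\in[H]\big\}.\tag{3.1}$$

### 3.3 The Booster Agent

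A duel is *open* while neither of its hypotheses has been refuted. The booster works in rounds until no duel is open. In each round, a side of a duel may receive a *strike* at each step. Put
$$L_h=3\ln(|\mathcal F_h||\mathcal F_{h+1}|)+\ell,\qquad \alpha_n=13\beta\sqrt{\ell/n}.$$

**Posterior distribution.** Let $S_{i,h}(z)$ count the rounds among the first $i$ in which either side of $z$ was struck at step $h$. For a distribution $p$ on duels, let $p^h$ be the law of the piece at step $h$. With $\mathrm{Ent}$ denoting Shannon entropy, define
$$\Phi_i(p)=\sum_{h=1}^H\big[\mathbb E_{z\sim p}S_{i,h}(z)-\mathrm{Ent}(p^h)\big].\tag{3.2}$$
This is the variational form of a Gibbs posterior, with the joint entropy replaced by a sum of marginal entropies.

**Algorithm 2: Booster$(Z,\mathcal C)$**

Start with no data, strikes or refutations. For $i=1,2,\dots$, while some duel in $Z$ is open:

1. Let $p_i$ minimize $\Phi_{i-1}$ over distributions on the open duels of $Z$.
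2. Draw $z_i\sim p_i$. Independently draw $n_i\in[i]$ with $\Pr(n_i\ge n)=1/n$ for $n\in[i]$.
3. Run the tests of Section 3.4 with $(z',n,p)=(z_i,n_i,p_i)$.
4. For all $z,h,\sigma$, strike side $\sigma$ of $z$ at step $h$ if
$$\max\big\{|\hat e_h^{\,\mathrm{on},\sigma}(z)|,\ |\hat e_h^{\,\mathrm{cr},\sigma}(z)|/\sqrt{HU}\big\}>2\alpha_{n_i}.$$
5. If side $\sigma$ of $(f,g_+,g_-)\in Z$ has at least $L_h$ strikes at some step $h$, refute $(f,g_\sigma)$.

**Optional least-squares rule.** If Assumption 2 is known to hold, we may add the test of Jin et al. (2021). For a hypothesis $(f,g)$, let
$$\mathcal L_h(\tilde g)=\sum\big(\tilde g(x^h,a^h,b^h)-r^h-V^{\mu_f}_{g,h+1}(x^{h+1})\big)^2,$$
where the sum runs over the first episode of each completed round. Refute $(f,g)$ if $\mathcal L_h(g^h)>\min_{\tilde g\in\mathcal F_h}\mathcal L_h(\tilde g)+3\beta^2L_h$ for some $h$.

### 3.4 The Learning Process

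The tests use the temporal difference
$$\tau_h^\sigma(z)=\sigma\big(g_\sigma^h(x^h,a^h,b^h)-r^h-V^{\mu_f}_{g_\sigma,h+1}(x^{h+1})\big)\in[-\beta,\beta].$$
Its mean given $(x^h,a^h,b^h)$ is $\mathcal E_h^\sigma(z)$.

**On-policy test.** Execute $\pi_{z'}$ for $n$ episodes. Let $\hat e_h^{\,\mathrm{on},\sigma}(z)$ be the average of $\tau_h^\sigma(z)$.

**Crossed test.** Let $n'=\lfloor n/H\rfloor$. If $n'=0$, all crossed estimates are zero. Otherwise put $\gamma=\sqrt{\ell/(Un')}$, and write $u=(a,b)$ for a joint action. Separately for each $h$, set $q_1=p$ and do the following for $j=1,\dots,n'$.

1. Draw $z''\sim q_j$. Let $f'$ and $f''$ be the first entries of $z'$ and $z''$, and choose $c\in\mathcal C$ with $c^h=(f'')^h$.
2. Play one episode. The max-player executes $\mu_{f'\circ_hc}$. The min-player follows $\pi_{z'}$ before step $h$ and $\pi_{z''}$ from step $h$ on. Record the state $x_j$, the joint action $u_j$ and the temporal differences $\tau^\sigma_{h,j}(z)$ at step $h$.
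3. With $\bar\pi_j(u)=\mathbb E_{z\sim q_j}\pi_{z,h}(u\mid x_j)$, set
$$\rho_j(z)=\sum_u\frac{\gamma\,\pi_{z,h}(u\mid x_j)}{\bar\pi_j(u)+\gamma}\in[0,1],\qquad q_{j+1}(z)\propto q_j(z)e^{\rho_j(z)}.$$

Call $z$ *covered* at step $h$ if $\sum_j\rho_j(z)\le2\gamma Un'+\ell$. For covered $z$, set
$$\hat e_h^{\,\mathrm{cr},\sigma}(z)=\frac1{n'}\sum_{j=1}^{n'}\frac{\pi_{z,h}(u_j\mid x_j)}{\bar\pi_j(u_j)+\gamma}\,\tau^\sigma_{h,j}(z).$$
For other $z$ the estimate is zero.

We use three properties of this process. A round takes at most $2n$ episodes. Estimates and strikes at step $h$ depend on $z$ only through its piece at step $h$. In phase $k$, the max-player executes only policies $\mu_f$ with $f\in\mathcal C_k^{[m_k+1]}$.

## 4 Sketch of the Main Ideas

### 4.1 Value-Decomposition Lemmas

The first lemma combines the two decompositions of Xiong et al. (2022). It shows that a wide duel has a large residual under its own policy pair.

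**Lemma 1.** The width of a duel $z$ is at most $\sum_{h=1}^H\mathbb E_{\pi_z}[\mathcal E_h^+(z)+\mathcal E_h^-(z)]$.

The second lemma shows that switching to the Nash policy is safe from any policy and at any step.

**Lemma 2.** We have $J(f^\circ)\ge V^*-2H\zeta$. For all $f\in\mathcal F$ and $h\in[H]$, we have $J(f\circ_hf^\circ)\ge J(f)-2H\zeta$.

Evaluating splices of $m$ candidates requires playing splices of $m+1$ candidates. The latter need only be certified at the coarser accuracy of the previous phase. Since there are $O(\log T)$ phases, $O(\log T)$ switches suffice, and each switch costs $O(\epsilon_k)$.

### 4.2 Multi-Agent Decoupling Coefficients

For duels $z'$ and $z$, define
$$e_h^{\mathrm{on},\sigma}(z',z)=\mathbb E_{\pi_{z'}}\big[\mathcal E_h^\sigma(z)\big],\qquad e_h^{\mathrm{cr},\sigma}(z',z)=\mathbb E_{x^h\sim\pi_{z'}}\mathbb E_{u\sim\pi_{z,h}(\cdot\mid x^h)}\big[\mathcal E_h^\sigma(z)(x^h,u)\big].$$
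The crossed error takes its state from $z'$ and its actions from $z$. The two errors agree when $z'=z$.

**Definition 1.** Let $D_h^\sigma(z',z)\ge0$ be an error measure. Its decoupling coefficient is the least $K\ge1$ such that
$$\sum_{t=1}^m\sum_{h=1}^H\mathbb E_{\pi_{z_t}}\big[\mathcal E_h^\sigma(z_t)\big]\le\lambda\sum_{t=1}^m\sum_{s<t}\sum_{h=1}^HD_h^\sigma(z_s,z_t)+\frac K{4\lambda}\tag{4.1}$$
for all $m\le T$, all duels $z_1,\dots,z_m$, both signs $\sigma$ and all $\lambda\in(0,1/\beta]$. We use three measures.

| Coefficient | $D_h^\sigma(z',z)$ |
|---|---|
| $dc$ (on-policy) | $(e_h^{\mathrm{on},\sigma})^2$ |
| $dc_{\mathrm{sq}}$ | $\mathbb E_{\pi_{z'}}[\mathcal E_h^\sigma(z)^2]$ |
| $dc_\times$ (crossed) | $\max\{(e_h^{\mathrm{on},\sigma})^2,\ (e_h^{\mathrm{cr},\sigma})^2/(HU)\}$ |

By definition, $dc_\times\le dc$. Unless stated otherwise, $D_h^\sigma$ denotes the crossed measure.

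Xiong et al. place the square outside the expectation in their main text and inside it in their regret proofs. These readings give $dc$ and $dc_{\mathrm{sq}}$, and Theorem 1 covers both. Their proofs apply (4.1) to duels with $g_+=f$, although their arguments for bounding the coefficient do not use this restriction. Remark 1 in Appendix B covers the restricted version too.

### 4.3 Connection to Likelihood

Strikes take the place of a negative log-likelihood. A strike needs confidence only $1-1/\mathrm{poly}(T)$, so no single batch pays for $\ln|\mathcal F|$. An error of size $e$ is detected by a batch of size about $\beta^2\ell/e^2$. Such a batch is drawn with probability about $e^2/(\beta^2\ell)$, while the mean batch size is only logarithmic. The strike rate is therefore at least proportional to the squared average Bellman error, and completeness is not needed.

### 4.4 Complexity of $\mathcal F$

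We write $\kappa=\ln|\mathcal F|+H\ell$. Suppose an infinite class satisfies the assumptions exactly. A product of $\zeta$-nets of the sets $\mathcal F_h$ then satisfies our versions, and its coefficients are no larger.

The prior-based complexity of Xiong et al. is covered as well. Under their assumptions it has the form $\kappa_0(\epsilon)=\sum_h\kappa_h$. Here every backup $\mathcal T_h^{\mu_f}g$ lies in $\mathcal F_h$, and its $\epsilon$-ball has prior mass at least $e^{-\kappa_h}$.

Among the members of $\mathcal F_h$ with this mass property, take a maximal set with pairwise distances greater than $2\epsilon$. Their balls are disjoint, so the set has at most $e^{\kappa_h}$ members. It is within $2\epsilon$ of every backup, including $Q_h^*$ and every $Q_h^{\mu_f,\dagger}$. For $\epsilon=\beta/T^2$ and $T\ge16H$, we obtain a class that satisfies Assumptions 1–3 and has log-size at most $\kappa_0(\beta/T^2)$.

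## 5 Main Results

### 5.1 Theoretical Guarantee

**Theorem 1 (Overall regret).** Let Assumptions 1 and 3 hold, and put $K=dc_\times$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, Algorithm 1 satisfies
$$V^*-V_1^{\mu_t,\dagger}(x^1)\le C\beta\ell^2\sqrt{K\kappa/t}\qquad\text{for all }t\le T.$$
Consequently,
$$\mathrm{Reg}(T)\le2C\beta\ell^2\sqrt{K\kappa T}.$$
If Assumption 2 also holds and the least-squares rule is used, the same bounds hold with $K=\min\{dc_\times,dc_{\mathrm{sq}}\}$.

Taking $\delta=1/T$ gives a bound in expectation. The theorem follows from one statement for each agent.

**Theorem 2 (Bound of the main agent).** Suppose that $f^\circ\in\mathcal C_k$ and that phase $k$ ends with no sound hypothesis refuted. Then $f^\circ\in\mathcal C_{k+1}$, and $V^*-J(f)\le3m_k\epsilon_k$ for all $f\in\mathcal C_{k+1}^{[m_k]}$.

**Theorem 3 (Bound of the booster agent).** Let $K$ be as in Theorem 1, and condition on the history before phase $k$. With probability at least $1-\delta/T$, the phase refutes no sound hypothesis and uses at most $C_1\beta^2\ell^2K\kappa/\epsilon_k^2$ of the $T$ episodes. Here $C_1$ is an absolute constant.

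### 5.2 Bounds for the Crossed Decoupling Coefficient

Regard $e_h^{\mathrm{on},\sigma}$ and $e_h^{\mathrm{cr},\sigma}$ as matrices indexed by pairs of duels. Let $d_h^{\mathrm{on}}$ and $d_h^{\mathrm{cr}}$ be their ranks, maximized over $\sigma$. We call $\max_hd_h^{\mathrm{cr}}$ the *V-type Bellman rank* of the game.

**Proposition 1.** With $\psi(d)=4+8d\ln(1+dT^2)$,
$$dc_\times\le\sum_{h=1}^H\min\big\{\psi(d_h^{\mathrm{on}}),\ HU\psi(d_h^{\mathrm{cr}})\big\}.$$

**Low-rank and block MGs.** Suppose that $\mathbb P_h(\cdot\mid x,a,b)=\sum_{i=1}^d\phi_{h,i}(x,a,b)\,\varphi_{h,i}(\cdot)$ for unknown features $\phi$ and unknown measures $\varphi$. Under every policy pair, the law of $x^h$ lies in the span of $d$ fixed measures. The crossed error depends on $z'$ only through this law, and does so linearly. Thus the V-type rank is at most $d$ for every class $\mathcal F$. Block MGs with $d$ latent states are a special case.

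**Proposition 2 (Separation).** There is a block MG with one latent state per step, and a class satisfying Assumptions 1 and 3 but not Assumption 2, for which $\ln|\mathcal F|=O(\ln T)$, $dc\ge T/2$ and $dc_\times=O(\ln T)$.

### 5.3 Interpretation of Theorem 1

Theorem 1 and Proposition 1 give the following bound.

**Corollary 1 (Rich observations).** Let Assumptions 1 and 3 hold, and let the V-type Bellman rank be at most $d\ge1$. With probability at least $1-\delta$,
$$\mathrm{Reg}(T)=\tilde O\Big(\beta H\sqrt{d\,|\mathcal A||\mathcal B|\,(\ln|\mathcal F|+H)\,T}\Big).$$

Tabular games can be learned with a number of samples proportional to $|\mathcal A|+|\mathcal B|$ (Bai et al., 2020). The next result shows that Corollary 1 admits no such improvement.

**Theorem 4 (Lower bound).** Let $k\ge1$, $A\ge\max\{k,2\}$, $B=2^k$ and $T\ge k^2AB$. There are a class $\mathcal F$ and a family of games with the following properties.

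- The sizes satisfy $|\mathcal A|\le3A$, $|\mathcal B|\le2B$, $H=O(\ln T)$ and $\ln|\mathcal F|=O(\ln T)$.
- Assumptions 1–3 hold exactly with $\beta=2$, and the V-type Bellman rank is at most $2$.
- Every algorithm has $\mathbb E\,\mathrm{Reg}(T)\ge\sqrt{ABT}/96$ on some game in the family.

The lower bound allows arbitrary Markov policies, including those not induced by $\mathcal F$. Corollary 1 matches it up to logarithmic factors. We do not prove optimality in $d$, $H$ or $\ln|\mathcal F|$.

## 6 Conclusion

Self-play attains $\sqrt T$ regret under realizability whenever the crossed decoupling coefficient is small. This extends the theorem of Xiong et al. (2022) to games with rich observations and no completeness, with optimal dependence on the action sets and on $T$. A computationally efficient algorithm with this guarantee remains open.

## A Useful Lemmas and Additional Notations

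Put $\Lambda=\sum_hL_h$, so that $H\ell\le\Lambda\le6\kappa$. There are at most $e^{L_h-\ell}$ pieces at step $h$. For every $k\le\bar k$,
$$(2H+2)\zeta\le\beta/(2T)\le\epsilon_k.\tag{A.1}$$
We write $\mathbb E_i$ for expectation given the history before index $i$.

**Lemma 3.** Let $\xi_i\in[0,1]$ be an adapted sequence and let $L>0$. Each of the following holds, simultaneously for all $m$, with probability at least $1-e^{-L}$:
$$\text{(a)}\ \ \sum_{i\le m}\mathbb E_i\xi_i\le2\sum_{i\le m}\xi_i+2L,\qquad\text{(b)}\ \ \sum_{i\le m}\xi_i\le2\sum_{i\le m}\mathbb E_i\xi_i+L.$$

*Proof.* On $[0,1]$ we have $e^{-\xi}\le1-\xi/2$ and $e^\xi\le1+2\xi$. Hence $\exp\sum_i(\frac12\mathbb E_i\xi_i-\xi_i)$ and $\exp\sum_i(\xi_i-2\mathbb E_i\xi_i)$ are supermartingales. Apply Ville's inequality. ∎

The next lemma converts (4.1) into decoupling for independent draws, the form used by Zhang (2021).

**Lemma 4.** Let $K=dc_\times$ and $T\epsilon\ge\beta K$. Let $p$ be supported on duels of width greater than $\epsilon$. Then, for some sign $\sigma$,
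$$\bar D:=\mathbb E_{(z',z)\sim p\otimes p}\sum_hD_h^\sigma(z',z)\ge\frac{\epsilon^2}{2K}.$$

*Proof.* By Lemma 1, some $\sigma$ satisfies $\mathbb E_{z\sim p}\sum_h\mathbb E_{\pi_z}\mathcal E_h^\sigma(z)\ge\epsilon/2$. Apply (4.1) to $T$ independent draws from $p$ and take expectations. This gives
$$T\epsilon/2\le\lambda T^2\bar D/2+K/(4\lambda).$$
Now take $\lambda=K/(T\epsilon)\le1/\beta$. ∎

## B Proofs of Theorems 2 and 1

*Proof of Theorem 2.* Write $\epsilon=\epsilon_k$, and let $f\in\mathcal C_k^{[m_k]}$. The sound hypothesis $(f,g_f)$ is not refuted. If $(f,g)$ is also not refuted, then $(f,g,g_f)\notin Z_k$, since no open duel remains. Its width is therefore at most $\epsilon$. It follows that
$$J(f)-\zeta\le\hat J(f)\le J(f)+\zeta+\epsilon.\tag{B.1}$$

For $f\in\mathcal C_k^{[m_k-1]}$, both $f$ and $f\circ_hf^\circ$ belong to $\mathcal C_k^{[m_k]}$. By (B.1), Lemma 2 and (A.1),
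$$\hat J(f\circ_hf^\circ)\ge J(f)-(2H+1)\zeta\ge\hat J(f)-\epsilon-(2H+2)\zeta\ge\hat J(f)-2\epsilon .$$
Hence $f^\circ\in\mathcal C_{k+1}$.

Every $c\in\mathcal C_{k+1}$ equals $f^\circ\circ_1c$, and $m_k\ge2$. So (3.1) gives $\hat J(c)\ge\hat J(f^\circ)-2\epsilon$. By (3.1) and induction on $m\le m_k$, every $f\in\mathcal C_{k+1}^{[m]}$ satisfies $\hat J(f)\ge\hat J(f^\circ)-2m\epsilon$. Using (B.1), Lemma 2 and (A.1) again,
$$J(f)\ge V^*-(2H+2)\zeta-(2m_k+1)\epsilon\ge V^*-3m_k\epsilon.\qquad∎$$

*Proof of Theorem 1.* There are at most $T$ phases. With probability at least $1-\delta$, the conclusion of Theorem 3 holds in all of them. On this event, Theorem 2 applies by induction to every completed phase.

Let episode $t$ belong to phase $k$. Its policy is induced by a member of $\mathcal C_k^{[m_k+1]}$. For $k\ge2$ we have $m_k+1=m_{k-1}$, so Theorem 2 gives
$$V^*-V_1^{\mu_t,\dagger}(x^1)\le3m_{k-1}\epsilon_{k-1}\le6(\bar k+2)\epsilon_k\le12\ell\epsilon_k.$$
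The final bound also holds for $k=1$, because values are nonnegative and $V^*\le2\beta$. Theorem 3 gives
$$t\le\sum_{j\le k}\frac{C_1\beta^2\ell^2K\kappa}{\epsilon_j^2}\le\frac{2C_1\beta^2\ell^2K\kappa}{\epsilon_k^2}.$$
These two inequalities prove the bound for episode $t$. After the last phase, the exploitability is at most $6\epsilon_{\bar k}\le6\beta/\sqrt T$. Summing over $t$ proves the regret bound. ∎

**Remark 1.** Suppose that (4.1) is known only for duels with $g_+=f$, with the measure of $dc$ or, under completeness, that of $dc_{\mathrm{sq}}$. A simpler variant then attains the bounds of Theorem 1 with that coefficient. Omit the crossed tests, and let $Z_k$ consist of the duels $(f,f,g)$ with $f\in\mathcal C_k$ and width greater than $\epsilon_k$. Among the candidates with $(f,f)$ unrefuted, keep those whose value $v(f,f)$ is within $2\epsilon_k$ of the largest.

The proof of Theorem 3 still applies, since it uses (4.1) only on $Z_k$. As in (B.1), every unrefuted candidate has $v(f,f)\le J(f)+\epsilon_k+\zeta$. The hypothesis $(f^\circ,f^\circ)$ is sound, because $\mathcal T^{\mu_{f^\circ}}f^\circ$ is the minimax backup of $f^\circ$. Also $v(f^\circ,f^\circ)\ge V^*-\zeta$. So $f^\circ$ is kept, and every kept candidate has $V^*-J(f)\le4\epsilon_k$. The proof of Theorem 1 then goes through.

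## C Proof of Theorem 3

### C.1 Accuracy of the tests

**Lemma 5.** Consider a round with input $(z',n,p)$, where $n\le T$. Fix $h$ and $\sigma$.

(a) If $\|\mathcal E_h^\sigma(z)\|_\infty\le2\zeta$, then side $\sigma$ of $z$ is struck at step $h$ with probability at most $6e^{-\ell}$.

(b) Draw $z\sim p$ independently of the data. The probability that $D_h^\sigma(z',z)>9\alpha_n^2$ while side $\sigma$ is not struck at step $h$ is at most $7e^{-\ell}$.

*Proof.* Fix $z$ and drop the indices $h,\sigma$. By Hoeffding's inequality, $|\hat e^{\,\mathrm{on}}-e^{\mathrm{on}}|\le\alpha_n$ except with probability $2e^{-\ell}$. We claim that, except with probability $4e^{-\ell}$, either $z$ is not covered or
$$|\hat e^{\,\mathrm{cr}}-e^{\mathrm{cr}}|\le\sqrt{HU}\,\alpha_n.\tag{C.1}$$

If $n'=0$, regard every duel as covered. Then (C.1) holds because $n<H$ and $|e^{\mathrm{cr}}|\le\beta$.

If $n'\ge1$, then $n'\ge n/(2H)$, so it suffices to bound the error by $9\beta\sqrt{U\ell/n'}$. When $n'<\ell$, this follows from $|\hat e^{\,\mathrm{cr}}|\le\beta/\gamma\le\beta\sqrt{U\ell/n'}$.

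Now let $n'\ge\ell$. Write $\pi_j(u)=\pi_{z,h}(u\mid x_j)$ and
$$Y_j=\frac{\gamma\,\pi_j(u_j)}{\bar\pi_j(u_j)+\gamma}\cdot\frac{\tau_j(z)}\beta\in[-1,1],\qquad \bar{\mathcal E}_j=\sum_u\pi_j(u)\,\mathcal E(z)(x_j,u).$$
Before step $h$ both players follow $\pi_{z'}$. Thus the states $x_j$ are i.i.d., and $x_j$ is independent of the draw $z''$. Given the past and $x_j$, the action $u_j$ therefore has law $\bar\pi_j$. Under this conditioning,
$$\big|\mathbb EY_j-\gamma\bar{\mathcal E}_j/\beta\big|\le\gamma\rho_j(z),\qquad \mathbb EY_j^2\le\sum_u\frac{\gamma^2\bar\pi_j(u)\pi_j(u)^2}{(\bar\pi_j(u)+\gamma)^2}\le\gamma\rho_j(z).$$
Since $e^y\le1+y+y^2$ on $[-1,1]$, each of the two variables
$$\exp\sum_j\big[\pm(Y_j-\gamma\bar{\mathcal E}_j/\beta)-2\gamma\rho_j(z)\big]$$
has mean at most one. By Markov's inequality, except with probability $2e^{-\ell}$, a covered $z$ satisfies
$$\Big|\hat e^{\,\mathrm{cr}}-\frac1{n'}\sum_j\bar{\mathcal E}_j\Big|\le\frac\beta{n'}\Big(4\gamma Un'+2\ell+\frac\ell\gamma\Big)\le7\beta\sqrt{U\ell/n'}.$$
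By Hoeffding's inequality, the average of the $\bar{\mathcal E}_j$ is within $\beta\sqrt{2\ell/n'}$ of $e^{\mathrm{cr}}$, except with probability $2e^{-\ell}$. This proves the claim.

Part (a) follows because $2\zeta\le\alpha_n$ and uncovered duels have crossed estimate zero.

For (b), note that $\mathbb E_{z\sim q_j}\rho_j(z)\le\gamma U$. For every realization of the data,
$$\mathbb E_{z\sim p}\,e^{\sum_j\rho_j(z)}=\prod_j\mathbb E_{z\sim q_j}e^{\rho_j(z)}\le e^{2\gamma Un'}.$$
So the uncovered duels have $p$-mass at most $e^{-\ell}$. When both estimates are accurate, $D_h^\sigma(z',z)>9\alpha_n^2$ forces a strike. ∎

### C.2 Progress of the posterior

Let $s_{i,h}=S_{i,h}-S_{i-1,h}\in\{0,1\}$, and let $X_i=\sum_h\mathbb E_{z\sim p_i}s_{i,h}(z)\in[0,H]$.

**Lemma 6.** If some duel is open after round $m$, then $\sum_{i\le m}X_i\le6\Lambda$.

*Proof.* Let $p$ be supported on the duels open at the start of round $i$. By optimality, the directional derivative of $\Phi_{i-1}$ at $p_i$ toward $p$ is nonnegative. In particular $p^h\ll p_i^h$ for all $h$, since otherwise this derivative would be $-\infty$. The Bregman divergence of $\Phi_{i-1}$ is $\sum_h\mathrm{KL}(p^h\|p_i^h)$. Therefore
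$$\begin{aligned}\Phi_i(p)-\Phi_{i-1}(p_i)&\ge\sum_h\big[\mathrm{KL}(p^h\|p_i^h)+\mathbb E_{p^h}s_{i,h}\big]\\&\ge-\sum_h\ln\mathbb E_{p_i^h}e^{-s_{i,h}}\ \ge\ X_i/2 .\end{aligned}$$
The second step is the Gibbs variational inequality. It applies because $s_{i,h}$ is a function of the piece at step $h$.

Use this bound with $p=p_{i+1}$ for $i<m$. For $i=m$, use it with the point mass at a duel $z$ that is still open. Summing gives
$$\tfrac12\sum_{i\le m}X_i\le\sum_hS_{m,h}(z)-\Phi_0(p_1).$$
Each side of $z$ has fewer than $L_h$ strikes at step $h$, so the sum on the right is at most $2\Lambda$. The bound on the number of pieces gives $-\Phi_0(p_1)\le\Lambda$. ∎

### C.3 Completing the proof

Write $\epsilon=\epsilon_k$. For the analysis, let the phase continue past the episode budget, up to $T$ rounds. This does not affect the first $T$ episodes, since each round uses at least one episode.

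**Sound hypotheses survive.** Fix a step $h$, a piece and a side whose residual has norm at most $2\zeta$. By Lemma 5(a), its conditional strike probability in each round is at most $6e^{-\ell}\le1/(eT)$. A union bound over sets of $\lceil L_h\rceil$ rounds shows that it receives at least $L_h$ strikes with probability at most
$$T^{\lceil L_h\rceil}(eT)^{-\lceil L_h\rceil}\le e^{-L_h}.$$
Summing over pieces, sides and steps, strikes refute a sound hypothesis with probability at most $2He^{-\ell}$.

**Number of rounds.** Put
$$R=\frac{\epsilon^2}{36K\alpha_1^2},\qquad N=\lceil16\Lambda/R\rceil=O(\beta^2\ell K\kappa/\epsilon^2).$$
We show that the phase uses at most $6\ell N$ of the $T$ episodes. This is trivial if $N>T$, so assume $N\le T$. Then $T\epsilon\ge\beta K$, because $\epsilon\le\beta\le\alpha_1$.

First let $K=dc_\times$. For $y\ge1$,
$$\Pr(n_i>y)\ge\frac1{2y}-\frac1{2i}.$$
Indeed, for $y<i$ the left side equals $1/(\lfloor y\rfloor+1)$, and otherwise the right side is at most zero.

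Let $\sigma$ be the sign that Lemma 4 gives for $p_i$. Apply the last inequality with $y=9\alpha_1^2/D_h^\sigma(z_i,z)\in[1,\infty]$. Together with Lemma 5(b), it yields
$$\mathbb E_iX_i\ge\sum_h\Big[\frac{\mathbb E_{(z',z)\sim p_i\otimes p_i}D_h^\sigma(z',z)}{18\alpha_1^2}-\frac1{2i}-7e^{-\ell}\Big]\ge R-\frac Hi .$$
Here we used $7e^{-\ell}\le1/(2T)$.

Apply Lemma 3(a) to $X_i/H$, with $X_i=0$ after termination. Outside an event of probability $e^{-\ell}$, an open duel after round $N$ would imply, by Lemma 6,
$$NR-H(1+\ln N)\le12\Lambda+2H\ell.$$
This gives $NR\le15\Lambda$, contradicting the choice of $N$. Hence the phase ends within $N$ rounds. Additional refutations by the least-squares rule do not affect this argument.

**The least-squares rule.** Suppose Assumption 2 holds and the rule is used. Fix $h$, $\tilde g\in\mathcal F_h$, $f^{h+1}$ and $g^{h+1}$. There are at most $e^{L_h-\ell}$ such triples at step $h$.

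In the first episode of round $i$, let $\Delta_i$ be the value of $\tilde g-\mathcal T_h^{\mu_f}g$ at step $h$. Let $\xi_i$ be the regression target minus its conditional mean. Then
$$\mathcal L_h(\tilde g)-\mathcal L_h(\mathcal T_h^{\mu_f}g)=\sum_i\Delta_i^2-2\sum_i\Delta_i\xi_i.$$
The target lies in $[0,\beta]$. By Hoeffding's lemma, $\exp\big(\beta^{-2}\sum_i(\pm2\Delta_i\xi_i-\Delta_i^2/2)\big)$ is a supermartingale.

Apply Ville's inequality, Lemma 3(a) and a union bound. Except with probability $3He^{-\ell}$, for all steps, triples and times,
$$\tfrac12\sum_i\Delta_i^2-\beta^2L_h\le\mathcal L_h(\tilde g)-\mathcal L_h(\mathcal T_h^{\mu_f}g)\le\tfrac32\sum_i\Delta_i^2+\beta^2L_h,\tag{C.2}$$
$$\sum_i\mathbb E_{\pi_{z_i}}\Delta_i^2\le2\sum_i\Delta_i^2+2\beta^2L_h.\tag{C.3}$$

For a sound hypothesis, (C.2) gives
$$\mathcal L_h(g^h)-\min_{\tilde g}\mathcal L_h(\tilde g)\le6T\zeta^2+2\beta^2L_h\le3\beta^2L_h,$$
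so the rule does not refute it.

For an unrefuted hypothesis, compare $g^h$ with the approximation of $\mathcal T_h^{\mu_f}g$ from Assumption 2. By (C.2), $\mathcal L_h(g^h)-\mathcal L_h(\mathcal T_h^{\mu_f}g)\le5\beta^2L_h$. Then (C.2) and (C.3), with $\tilde g=g^h$, give
$$\sum_i\mathbb E_{\pi_{z_i}}\big[\mathcal E_h^{\mu_f}(g)^2\big]\le26\beta^2L_h.$$

Each $z_i$ is open when it is drawn. If $m\le T$ rounds are started, Lemma 1 and (4.1) therefore give
$$m\epsilon\le52\lambda m\beta^2\Lambda+dc_{\mathrm{sq}}/(2\lambda).$$
Taking $\lambda=\epsilon/(104\beta^2\Lambda)$ yields $m\le104\,dc_{\mathrm{sq}}\beta^2\Lambda/\epsilon^2$. So the phase also ends within $N$ rounds when $K=dc_{\mathrm{sq}}$.

**Number of episodes.** For $i\le N$ we have $n_i\le N$ and $\mathbb En_i\le1+\ln N\le\ell$. Lemma 3(b), applied to $n_i/N$, gives $\sum_{i\le N}n_i\le3\ell N$ except with probability $e^{-\ell}$. The phase therefore uses at most $6\ell N$ episodes.

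The total failure probability is at most $(5H+2)e^{-\ell}\le\delta/T$. ∎

## D Proof of the Value-Decomposition Lemmas

*Proof of Lemma 1.* For any $g$ and $\nu$, we have $\mathbb E_{\mu_f,\nu}[g^h(x^h,a^h,b^h)\mid x^h]\ge V^{\mu_f}_{g,h}(x^h)$, with equality when $\nu=\nu_{f,g}$. Telescoping gives
$$\sum_h\mathbb E_{\mu_f,\nu}\,\mathcal E_h^{\mu_f}(g)\ge v(f,g)-V_1^{\mu_f,\nu}(x^1),$$
again with equality when $\nu=\nu_{f,g}$. Take $\nu=\nu_{f,g_-}$, and subtract the equality for $g_-$ from the inequality for $g_+$. ∎

*Proof of Lemma 2.* Let $\mu^\circ=\mu_{f^\circ}$. At every state, $\mu_h^\circ$ is a maximin strategy for a matrix within $\zeta$ of $Q_h^*$. Hence
$$\min_\nu\mu_h^\circ(x)^\top Q_h^*(x,\cdot,\cdot)\,\nu\ge V_h^*(x)-2\zeta.$$
Backward induction gives $V_h^{\mu^\circ,\dagger}\ge V_h^*-2(H-h+1)\zeta$ pointwise, which proves the first claim.

It also gives $V_h^{\mu^\circ,\dagger}\ge V_h^{\mu_f,\dagger}-2H\zeta$. The numbers $J(f\circ_hf^\circ)$ and $J(f)$ arise from these two value functions by applying the same best-response backups at steps $h-1,\dots,1$. These backups are monotone and commute with adding a constant, which proves the second claim. ∎

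## E Proof of the Decoupling Coefficient Bounds

*Proof of Proposition 1.* Let $e(z',z)$ be a finite matrix of rank $d$ with entries in $[-\beta,\beta]$. We show that, for $m\le T$ and $\lambda\le1/\beta$,
$$\sum_{t\le m}e(z_t,z_t)\le\lambda\sum_{t\le m}\sum_{s<t}e(z_s,z_t)^2+\frac{\psi(d)}{4\lambda}.\tag{E.1}$$

The case $d=0$ is trivial. Otherwise choose $d$ rows of maximal volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). Cramer's rule gives $e(z',z)=X(z')^\top W(z)$ with $X\in[-1,1]^d$ and $W\in[-\beta,\beta]^d$. Put
$$\Sigma_t=\frac I{dT}+\sum_{s<t}X(z_s)X(z_s)^\top,\qquad \chi_t=\min\big\{1,\|X(z_t)\|^2_{\Sigma_t^{-1}}\big\}.$$
The elliptical potential argument gives
$$\sum_t\chi_t\le2\ln\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le2d\ln(1+dT^2).$$
If $\chi_t=1$, then $e(z_t,z_t)\le\beta\le\chi_t/\lambda$. Otherwise,
$$e(z_t,z_t)\le\lambda\|W(z_t)\|_{\Sigma_t}^2+\frac{\chi_t}{4\lambda}\le\lambda\sum_{s<t}e(z_s,z_t)^2+\frac{\lambda\beta^2}T+\frac{\chi_t}\lambda.$$
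Summing and using $\lambda\beta^2\le1/\lambda$ proves (E.1).

At each step $h$, apply (E.1) either to $e_h^{\mathrm{on},\sigma}$ with parameter $\lambda$, or to $e_h^{\mathrm{cr},\sigma}$ with parameter $\lambda/(HU)$. The two matrices have the same diagonal. Summing over $h$ gives (4.1). ∎

*Proof of Proposition 2.* Take $H=2$, $\beta=2$, $\mathcal A=\{\pm1\}$ and $|\mathcal B|=1$. The first reward is $0$, the second state $x$ is uniform on $\{\pm1\}^T$, and the second reward is $1/2$. Let
$$\mathcal F_1=\{\tfrac12,\tfrac34\},\qquad\mathcal F_2=\{0,\tfrac12\}\cup\{\tfrac12+\tfrac14ax_j:\ j\in[T]\}.$$
Every policy has action value $1/2$, so Assumption 1 holds. The backup of $0\in\mathcal F_2$ is $0$, so Assumption 2 fails.

Let $f_j=(\frac34,\frac12+\frac14ax_j)$ and $z_j=(f_j,f_j,f_j)$. The residual at step 1 is zero, and $e_2^{\mathrm{on},+}(z_s,z_j)=\frac14\mathbf 1\{s=j\}$. With $\lambda=1/2$, inequality (4.1) forces $dc\ge T/2$. The V-type rank is at most one, so Proposition 1 gives $dc_\times=O(\ln T)$. ∎

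## F Proof of Theorem 4

Let $\Theta=[A]\times\{0,1\}^k$ and
$$\epsilon=\tfrac18\sqrt{AB/T},\qquad\eta=\frac1{16k\sqrt T},\qquad H=1+\lceil\log_2(8T)\rceil.$$
Then $k\epsilon\le1/8$ and $\eta\le\epsilon/2$. The action sets are
$$\mathcal A=[A]\cup([k]\times\{0,1\}),\qquad\mathcal B=\{0,1\}^k\cup\{\bot_0,\dots,\bot_k\}.$$
A game is indexed by $\theta\in\Theta$ and a secret word $\omega\in\mathcal B^{H-1}$, which acts as a combination lock.

**Transitions.** Before step $H$ there is no reward, and the state records the min-player's past actions. If her $H-1$ actions spell $\omega$, the last state is a uniformly random $y\in\{1,2\}^\Theta$. Otherwise it is a fixed state $x_0$.

**Rewards.** The last reward is Bernoulli with mean $\frac12+M_\theta$. At a state $y$, set $M_\theta(y,a,b)=-\epsilon\mathbf 1\{a\ne y_\theta\}$.

For $\theta=(a^*,b^*)$, let $\mu_\theta$ put mass $1/2$ on $a_0=a^*$ and mass $1/(2k)$ on each $a_i=(i,b_i^*)$, $i\in[k]$. At $x_0$, for $b\in\{0,1\}^k$, set
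$$\begin{aligned}M_\theta(x_0,a,b)&=-\epsilon\,\mathbf 1\{(a,b)\ne\theta\}&&(a\in[A]),\\ M_\theta(x_0,(i,j),b)&=k\epsilon\,\mathbf 1\{b_i\ne j\}&&(i\in[k],\ j\in\{0,1\}),\\ M_\theta(x_0,a,\bot_i)&=\eta\big(\mathbf 1\{a=a_i\}/\mu_\theta(a_i)-1\big)&&(a\in\mathcal A,\ 0\le i\le k).\end{aligned}$$
All mean rewards at step $H$ lie in $[3/8,5/8]$.

**The assumptions hold.** Let $\mathcal F_H=\{\frac12+M_\theta:\theta\in\Theta\}$. For $h<H$, let $\mathcal F_h$ consist of the two constants $\frac12$ and $\frac12-\frac\epsilon2$.

Consider the matrix $M_\theta$ at $x_0$. A strategy $\mu$ earns $\eta(\mu(a_i)/\mu_\theta(a_i)-1)\ge-\eta$ against $\bot_i$. The minimum over $i$ is zero if $\mu=\mu_\theta$ and negative otherwise. For $\theta'=(a',b')$, the strategy $\mu_{\theta'}$ earns
$$-\tfrac\epsilon2\mathbf 1\{(a',b)\ne\theta\}+\tfrac\epsilon2\,|\{i:b_i\ne b_i'\}|$$
against $b\in\{0,1\}^k$. Thus $\mu_\theta$ is the unique maximin strategy, and $\mu_{\theta'}$ guarantees exactly $-\frac\epsilon2\mathbf 1\{\theta'\ne\theta\}$.

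At a state $y$, the unique maximin action for $M_{\theta'}$ is $y_{\theta'}$. Its payoff under $M_\theta$, averaged over $y$, is also $-\frac\epsilon2\mathbf 1\{\theta'\ne\theta\}$. Hence every backup at a step $h<H$ is one of the two constants in $\mathcal F_h$, whatever $\omega$ is. The backup at step $H$ is $\frac12+M_\theta$. So Assumptions 1–3 hold exactly.

Residuals at steps $h<H$ are constant. The law of $x^H$ is a mixture of two fixed laws. The V-type rank is therefore at most two.

**Low regret identifies $\theta$.** We have $V^*=1/2$. By letting the min-player spell $\omega$, we see that
$$V^*-V_1^{\mu,\dagger}(x^1)\ge\epsilon\,\mathrm{err}_\theta(\mu),\qquad\mathrm{err}_\theta(\mu)=\mathbb E_y\big[1-\mu_H(y_\theta\mid y)\big].$$
For $\theta\ne\theta'$, we have $\mathrm{err}_\theta(\mu)+\mathrm{err}_{\theta'}(\mu)\ge\Pr(y_\theta\ne y_{\theta'})=1/2$. So, for each $t$, the events $G_{t,\theta}=\{\mathrm{err}_\theta(\mu_t)<1/4\}$ are disjoint.

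**The learner cannot identify $\theta$.** Let $P_{\theta,\omega}$ be the law of the interaction. Let $P_\theta$ be the law when every word leads to $x_0$. Let $P_0$ be the law when, in addition, all entries indexed by $\Theta$ equal $-\epsilon$ and all columns $\bot_i$ are zero. It does not depend on $\theta$.

The laws $P_{\theta,\omega}$ and $P_\theta$ can be coupled until $\omega$ is played. At most $T$ words are played under $P_\theta$. So their total variation distance, averaged over $\omega$, is at most $T/|\mathcal B|^{H-1}\le1/8$.

Let $N_\theta$ count the plays of the joint action $\theta$ at $x_0$. Two Bernoulli laws with means in $[3/8,5/8]$ have KL divergence at most five times the squared difference of their means. By the chain rule,
$$\frac1{AB}\sum_\theta\mathrm{KL}(P_0\|P_\theta)\le\frac{5\epsilon^2}{AB}\sum_\theta\mathbb E_0N_\theta+5T(2k\eta)^2\le\frac{10}{64}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $P_0$ and $P_\theta$ is at most $\sqrt{5/64}$. By disjointness, the average of $P_0(G_{t,\theta})$ is at most $1/(AB)\le1/4$.

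The average of $P_{\theta,\omega}(G_{t,\theta})$ over $(\theta,\omega)$ is therefore at most $\frac18+\sqrt{5/64}+\frac14<\frac23$. Each episode contributes at least $\epsilon/12$ to the average regret. Hence some game has
$$\mathbb E\,\mathrm{Reg}(T)\ge\epsilon T/12=\sqrt{ABT}/96.\qquad∎$$
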